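# LARGE DEVIATIONS AND THE COST OF ADAPTATION IN A PARTIAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

Consider iid observations from the model

$$Y=W\beta+\eta(X)+\mathcal E,$$

where $W$ is bounded, $E\operatorname{Var}(W|X)>0$, $\eta$ is Lipschitz and $\mathcal E$ is independent of $(W,X)$, with a symmetric density $g$ of finite Fisher information. We compare estimators by the exponent with which their probability of missing $\beta$ by more than a given $\varepsilon$ decays. An estimator which uses neither $g$ nor the covariate distribution is shown to attain at least half of the minimax exponent for known $g$. The fraction one half cannot be improved when $W$ is independent of $X$ and has two equally likely values, nor for almost any choice of an even number of equally likely values. If $V=W-E(W|X)$ is independent of $X$ and has a known distribution, then the full exponent is attainable for all $g$ simultaneously if and only if the characteristic function of $V$ is nonnegative.

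## 1. Introduction

Let $Z_i=(W_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(W,X,Y)$, where

$$Y=W\beta+\eta(X)+\mathcal E.\tag{1}$$

The covariate $(W,X)$ takes values in $[-1,1]\times[0,1]$, and its distribution $f$ will be called the design. The residual $\mathcal E$ is independent of the covariate and has density $g$. We write $\theta=(\beta,\eta,f,g)$ and $V=W-E(W|X)$.

Cuzick (1992) and Schick (1993) constructed efficient estimators of $\beta$ for unknown $g$ with finite variance. Bhattacharya and Zhao (1997) removed the moment condition, and Yu, Mammen and Park (2011) treated additive $\eta$. In model (1) the optimal asymptotic variance is $1/I_*$, where $I_*=I(g)EV^2$ and $I(g)$ is the Fisher information. This value would be the same if $g$ were known. Thus adaptation to $g$, in the sense of Stone (1975) and Bickel (1982), costs nothing for errors of order $n^{-1/2}$.

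We ask how much of this conclusion survives when a fixed accuracy is required with very high confidence. Fix $\varepsilon>0$ and define the *error exponent* of an estimator sequence $T=(T_n)$ by

$$R(T,\theta)=\liminf_{n\to\infty}\,-n^{-1}\log P_\theta(|T_n-\beta|>\varepsilon).$$

Estimators may depend on $\varepsilon$. Halving the exponent amounts to doubling the sample size needed for a prescribed small error probability.

This criterion goes back to Bahadur (1960). Optimal estimation at a fixed tolerance was studied by Huber (1968), Sievers (1978) and Kester and Kallenberg (1986), and a general minimax theory was given by Puhalskii and Spokoiny (1998). For partial linear models, Härdle, Liang and Gao (2000) discuss the limit $\varepsilon\to0$ with known residual density. As for unknown densities, Klaassen (1979) showed that adaptive estimators of location cannot converge uniformly, and Gupta, Lee and Price (2023) obtained high-confidence bounds in terms of a smoothed Fisher information. Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026) compare adaptive estimators with two-point testing bounds, up to constant or logarithmic factors. To our knowledge, the exact fraction of the error exponent that is lost by not knowing $g$ has not been determined, even for two samples.

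The answer depends on the design. After finding the minimax exponent for known $g$ in Section 2, we prove the following for Lipschitz $\eta$, symmetric $g$ with finite Fisher information and $EV^2>0$.

1. In Section 3, an estimator which uses neither $f$ nor $g$ is shown to attain at least half of that exponent at every parameter point. A second estimator, which uses the distribution of $V$, attains all of it if the conditional characteristic function of $V$ given $X$ is nonnegative. Under the conditions of Bhattacharya and Zhao (1997), both can be made to agree with their efficient estimator with probability tending to 1.
2. In Section 4, the fraction $1/2$ is shown to be exact if $W$ is independent of $X$ and uniform on two points, or on almost any even number of points. The loss already occurs when $g$ is one of two specified densities, both arbitrarily close to a given one, such as the normal or the Cauchy.
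3. In Section 5, nonnegativity of the characteristic function is shown to be necessary for adaptation without loss when $V$ is independent of $X$. Some loss is also shown to be unavoidable for every 0–1 treatment whose propensity is bounded away from 0 and 1.

No moment condition is placed on the residual anywhere.

## 2. The error exponent for a known residual density

The following conditions are in force throughout.

**CONDITION A1.** $\eta$ is Lipschitz on $[0,1]$, with an unknown constant.

**CONDITION A2.** $EV^2>0$.

**CONDITION A3.** $g$ is symmetric about 0 and positive near 0, $g'$ is bounded and $I(g)=\int (g')^2/g<\infty$.

**REMARK 1.** Conditions A1 and A3 are those of Bhattacharya and Zhao (1997), and A2 is their A2(c). Our estimators use only the symmetry of $g$ and the finiteness of $I(g)$. The rest of A3 is kept so that the lower bounds hold within their class of densities.

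Let $\tau_ts(y)=s(y-t)$, and let

$$A_g(t)=\langle \sqrt g,\tau_t\sqrt g\,\rangle$$

be the Hellinger affinity between $g$ and its translate. This function is even and continuous, is less than 1 for $t\ne0$ and vanishes at infinity. Since $\sqrt g$ has an $L^2$ derivative of squared norm $I(g)/4$, there is a $c_g>0$ such that

$$1-A_g(t)\sim I(g)t^2/8\ \ (t\to0),\qquad 1-A_g(t)\ge c_g\min(t^2,1).\tag{2}$$

Let $W'$ be a conditionally independent copy of $W$ given $X$, so that $(W,W')$ is a pair exactly matched on $X$. Define

$$R^*(f,g)=-\log\sup_{|b|>2\varepsilon,\ \Delta}EA_g\big(bW+\Delta(X)\big),\tag{3}$$

$$R_0(f,g)=-\tfrac12\log\sup_{|b|>2\varepsilon}EA_g\big(b(W-W')\big).$$

By bounded convergence, it makes no difference in (3) whether $\Delta$ ranges over Lipschitz or over measurable functions.

**LEMMA 2.1.** *We have $0<R^*<\infty$ and $R^*/2\le R_0\le R^*$. For fixed $f$ and $g$, both $R_0$ and $R^*$ are asymptotic to $I_*\varepsilon^2/2$ as $\varepsilon\to0$.*

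**PROOF.** Let $s$ and $\tilde s$ be real unit vectors in $L^2$ of the line or of a circle. Conditioning on $X$ and using the Cauchy–Schwarz inequality gives

$$E\langle s,\tau_{bW+\Delta(X)}\tilde s\rangle\le E\big\|E(\tau_{-bW}s\,|X)\big\|\le\big\{E\langle s,\tau_{b(W-W')}s\rangle\big\}^{1/2}.\tag{4}$$

Taking $s=\tilde s=\sqrt g$ shows that $R_0\le R^*$. Next, write $W'$ as a function of $X$ and an independent uniform variable. Given the latter, $-bW'$ is one of the functions $\Delta(X)$ in (3). Hence $2R_0\ge R^*$.

We have $R_0<\infty$ because 0 is in the support of $W-W'$. From (2) and $E(W-W')^2=2EV^2$ we get $R_0>0$ and $R_0\sim I_*\varepsilon^2/2$. Finally, $R^*\le-\log EA_g(2\varepsilon V)\sim I_*\varepsilon^2/2$. □

We use the theorem of Chernoff (1952): for probability densities $p_1$ and $p_2$,

$$-n^{-1}\log\int\min(p_1^{\otimes n},p_2^{\otimes n})\ \to\ C(p_1,p_2):=-\log\inf_{0<\lambda<1}\int p_1^\lambda p_2^{1-\lambda}.$$

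Let $p_1,p_2$ correspond to parameter points $\theta_1,\theta_2$ with $|\beta_1-\beta_2|>2\varepsilon$. No number is within $\varepsilon$ of both slopes, so every $T$ satisfies

$$\min\{R(T,\theta_1),R(T,\theta_2)\}\le C(p_1,p_2).\tag{5}$$

The following benchmark is the analogue for model (1) of the known minimax results cited above.

**THEOREM 1.** *If $T$ may depend on $f$ and $g$, then*

$$\sup_T\ \inf_{\beta,\eta}R(T,\theta)=R^*(f,g).$$

**PROOF.** Take $\theta_1=(0,0,f,g)$ and $\theta_2=(b,\Delta,f,g)$, with $|b|>2\varepsilon$ and $\Delta$ Lipschitz. The integral $\int p_1^\lambda p_2^{1-\lambda}$ is convex in $\lambda$. By the symmetry of $g$, it is unchanged when $\lambda$ is replaced by $1-\lambda$. Its minimum is therefore $EA_g(bW+\Delta(X))$, and (5) gives the inequality "$\le$". An estimator attaining $R^*$ is given after Lemma 3.2. □

We measure the possibility of adaptation under the design $f$ by

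$$\kappa(f)=\sup_T\ \inf_{\beta,\eta,g}\frac{R(T,\theta)}{R^*(f,g)},$$

where $T$ may depend on $f$ but not on $g$. Theorem 1 gives $\kappa(f)\le1$. Conditions A1 and A3 are preserved when $Y$ is rescaled, so $\kappa(f)$ does not depend on $\varepsilon$.

## 3. Estimators which do not use the residual density

Since the tails of $g$ are unrestricted, we reduce residuals modulo a slowly growing integer $k$. Let $\mathcal G_k$ be the set of positive, even, $k$-periodic functions $G$ such that $\int_0^kG=1$ and $\log G$ has Lipschitz constant at most $k$. Inner products of periodic functions are taken over one period, and $A_G(t)=\langle\sqrt G,\tau_t\sqrt G\rangle$.

**LEMMA 3.1.** *For each $g$ there are $G_k\in\mathcal G_k$ and $m_k\to1$ such that the density of $\mathcal E$ modulo $k$ is at most $m_kG_k$, and*

$$\sup_{|t|\le3k/4}|A_{G_k}(t)-A_g(t)|\to0.$$

**PROOF.** Put $g^*(y)=\sup_tg(y+t)e^{-k|t|}$. This function is even, its logarithm has Lipschitz constant at most $k$, and

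$$g(y)\le g^*(y)\le g(y)+\int|g'(y+u)|e^{-k|u|}\,du.$$

Hence $m_k=\int g^*$ lies between 1 and $1+2I(g)^{1/2}/k$. The function $G_k(y)=m_k^{-1}\sum_jg^*(y+jk)$ belongs to $\mathcal G_k$ and has the first property.

Let $g^\circ$ be $g$ restricted to $(-k/8,k/8)$, and let $G^\circ$ be its $k$-periodic extension. The $L^1$ distances from $g^\circ$ to $g$ and from $G^\circ$ to $G_k$ tend to 0. So do the $L^2$ distances between the square roots. Since $A_{G^\circ}(t)=A_{g^\circ}(t)$ for $|t|\le3k/4$, the second property follows. □

Choose a nonempty class $\mathcal G_k'\subset\mathcal G_k$ and a bounded function $r_k$ on it. Let $h$ range over all step functions on the partition of $[0,1]$ into $k^3$ equal intervals, and define

$$L_n(b)=\sup_{h,\ G\in\mathcal G'_k}\Big\{n^{-1}\sum_{i=1}^n\log G\big(Y_i-W_ib-h(X_i)\big)+r_k(G)\Big\}.$$

Following the principle of estimation by testing [Le Cam (1973), Birgé (2006)], we retain the slopes which beat all distant competitors:

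$$S_n=\big\{|t|\le\sqrt k:\ L_n(t)\ge L_n(b)+k^{-1/2}\text{ whenever }|b|\le2\sqrt k,\ |b-t|>2\varepsilon\big\}.$$

The diameter of $S_n$ is at most $2\varepsilon$. Given any preliminary estimator $\hat\beta_n$, let

$$T_n=\text{the point of }[\sup S_n-\varepsilon,\ \inf S_n+\varepsilon]\text{ nearest to }\hat\beta_n,\tag{6}$$

with $T_n=\hat\beta_n$ if $S_n$ is empty.

It remains to choose $k$. Only the values of $h$ modulo $k$ matter. By the Arzelà–Ascoli theorem, the functions

$$(w,x,y)\mapsto\log G(y-wb-h(x))+r_k(G),\qquad |b|\le2\sqrt k,\tag{7}$$

therefore form a totally bounded set in the supremum norm. Let $B_k$ bound their norms, and cover them by $M_k$ sets of diameter at most $1/k$. We let $k=k_n\to\infty$ so slowly that $k+B_k+M_k\le\log n$ for large $n$.

**LEMMA 3.2.** (a) *Suppose that $G_k\in\mathcal G_k'$, and put*

$$\gamma_k=\sup\ e^{\{r_k(G)-r_k(G_k)\}/2}\,E\big\langle\sqrt{G_k},\tau_{bW+\Delta(X)}\sqrt G\big\rangle,$$

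*where the supremum is over $G\in\mathcal G_k'$, $2\varepsilon<|b|\le3\sqrt k$ and measurable $\Delta$. Then $R(T,\theta)\ge-\log\limsup_k\gamma_k$.*

(b) *If $\hat\beta_n-\beta=O_p(n^{-1/2})$ under $P_\theta$, then $P_\theta(T_n=\hat\beta_n)\to1$.*

**PROOF.** Take $n$ so large that $|\beta|\le\sqrt k/4$. Let $\bar\eta$ be a step function of the above kind with $\|\bar\eta-\eta\|_\infty=O(k^{-3})$. For given $(b,h)$, write $Y-Wb-h(X)=\mathcal E-D$, where $D=(b-\beta)W+h(X)-\eta(X)$.

(a) If $\beta\in S_n$, then $|T_n-\beta|\le\varepsilon$. Moreover,

$$L_n(\beta)\ge n^{-1}\sum_i\log G_k(\mathcal E_i)+r_k(G_k)-O(k^{-2}).$$

From each covering set which contains a function (7) with $|b-\beta|>2\varepsilon$, select one such function. If $\beta\notin S_n$ and $n$ is large, then one of the selected triples $(b,h,G)$ satisfies

$$n^{-1}\sum_i\log\frac{G(\mathcal E_i-D_i)}{G_k(\mathcal E_i)}+r_k(G)-r_k(G_k)\ge-2k^{-1/2}.$$

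By Lemma 3.1 and the independence of $\mathcal E$ and $D$,

$$E\{G(\mathcal E-D)/G_k(\mathcal E)\}^{1/2}\le m_kE\big\langle\sqrt{G_k},\tau_D\sqrt G\big\rangle.$$

Markov's inequality now gives

$$P_\theta(\beta\notin S_n)\le M_k\big(m_ke^{1/\sqrt k}\gamma_k\big)^n,$$

which proves (a).

(b) Define $L(b)$ like $L_n(b)$, with the expectation in place of the sample mean. Chebyshev's inequality, applied to one function from each covering set, shows that with probability tending to 1,

$$\sup_{|b|\le2\sqrt k}|L_n(b)-L(b)|\le3/k.$$

The function $L$ has Lipschitz constant at most $k$. Since $g$ and $G$ are even, $E\log G(\mathcal E-D)=E\log G(\mathcal E+D)$. Replacing $(b,h)$ by $(2\beta-b,2\bar\eta-h)$ changes $D$ into $-D+O(k^{-3})$. Hence

$$\sup_b|L(b)-L(2\beta-b)|=O(k^{-2}).$$

Suppose that $|t|\le\sqrt k$ and $t\ge\beta+\varepsilon-k^{-2}$. The point $b=2\beta-t-3k^{-2}$ satisfies $|b|\le2\sqrt k$ and $|b-t|>2\varepsilon$. On the above event, $L_n(b)\ge L_n(t)-O(1/k)$ uniformly in $t$, so $t\notin S_n$ for large $n$. The same argument applies to $t\le\beta-\varepsilon+k^{-2}$.

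Thus, with probability tending to 1, either $S_n$ is empty or the interval in (6) contains $[\beta-k^{-2},\beta+k^{-2}]$. Since $k\le\log n$, (b) follows. □

To complete the proof of Theorem 1, take $\mathcal G_k'=\{G_k\}$ and $r_k=0$. By periodicity, we may assume that $|\Delta|\le k/2$ in the definition of $\gamma_k$. Then $|bW+\Delta(X)|\le3k/4$ for large $k$, and Lemma 3.1 gives $\limsup\gamma_k\le e^{-R^*}$.

Two other choices give estimators for unknown $g$.

**THEOREM 2.** *The estimator (6) with $\mathcal G'_k=\mathcal G_k$ and $r_k=0$ satisfies*

$$R(T,\theta)\ge R_0(f,g)\ge\tfrac12R^*(f,g)$$

*at every $\theta$ obeying Conditions A1–A3. In particular, $\kappa(f)\ge1/2$ for every design obeying A2.*

**PROOF.** By (4) and Lemma 3.1, $\limsup\gamma_k\le e^{-R_0}$. Apply Lemmas 3.2(a) and 2.1. □

The second choice adds to the likelihood of each $G$ the exponent which would be attainable if $G$ were known.

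**THEOREM 3.** *Suppose, in addition to Conditions A1–A3, that*

$$E(e^{i\omega V}|X)\ge0\quad\text{a.s., for every real }\omega.\tag{8}$$

*Take $\mathcal G_k'=\mathcal G_k$ and*

$$r_k(G)=-\log\sup_{2\varepsilon<|b|\le3\sqrt k}EA_G(bV).$$

*Then the estimator (6) satisfies $R(T,\theta)\ge R^*(f,g)$ for all $\beta$, $\eta$ and $g$. Hence $\kappa(f)=1$. The construction depends on the design only through the distribution of $V$.*

**PROOF.** The function $r_k$ is bounded, because the members of $\mathcal G_k$ have a common positive lower bound. Let $c_j$ and $d_j$ be the coefficients of $\sqrt{G_k}$ and $\sqrt G$ in the orthonormal Fourier basis with frequencies $\omega_j=2\pi j/k$. They are real. Put $\chi(\omega)=Ee^{i\omega V}$. By (8),

$$\big|Ee^{i\omega(bW+\Delta(X))}\big|\le E\big|E(e^{i\omega bV}|X)\big|=\chi(b\omega).$$

Therefore

$$\begin{aligned}E\big\langle\sqrt{G_k},\tau_{bW+\Delta(X)}\sqrt G\big\rangle&\le\sum_j|c_jd_j|\chi(b\omega_j)\\&\le\Big\{\sum_jc_j^2\chi(b\omega_j)\Big\}^{1/2}\Big\{\sum_jd_j^2\chi(b\omega_j)\Big\}^{1/2}\\&=\{EA_{G_k}(bV)\,EA_G(bV)\}^{1/2}\\&\le e^{-\{r_k(G_k)+r_k(G)\}/2}.\end{aligned}$$

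It follows that $\gamma_k\le e^{-r_k(G_k)}$. Since $bV$ has the form $bW+\Delta(X)$, Lemma 3.1 gives $\liminf r_k(G_k)\ge R^*(f,g)$. Apply Lemma 3.2(a). □

**REMARK 2.** Condition (8) holds if, given $X$, $V$ is distributed as the difference of two iid variables; a triangular distribution is an example. It also holds if $W$ takes the values $-1,0,1$ with conditional probabilities $p(X),1-2p(X),p(X)$, where $p\le1/4$.

**REMARK 3.** Let $\hat\beta_n$ be the estimator in Theorem 6 of Bhattacharya and Zhao (1997). Under the conditions of that theorem, Lemma 3.2(b) gives $\sqrt n(T_n-\beta)\to\mathcal N(0,1/I_*)$ in distribution. The exponents in Theorems 2 and 3 are thus obtained with no loss of ordinary efficiency.

**REMARK 4.** A bounded score function does not by itself ensure a positive exponent. Consider the bandwidth-matched $M$-estimator of the same paper, with the sign score, the uniform kernel and bandwidth $b_n\to0$, $nb_n\to\infty$. Let $W$ be a fair 0–1 variable independent of a uniform $X$, and let $\eta=0$ and $g>0$.

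Put $m=\lceil Cn\sqrt{b_n}\rceil$. With probability $(cb_n)^{2m}=e^{-o(n)}$, the first $2m$ observations have $X_i\le b_n$, the first $m$ have $W_i=1$ and $\mathcal E_i>2\varepsilon$, and the next $m$ have $W_i=0$ and $\mathcal E_i<0$. These observations form $m^2$ matched pairs whose slopes exceed $\beta+2\varepsilon$. The conditional expected number of other matched pairs is $O(n^2b_n)$. For large $C$, the estimator is then at least $\beta+2\varepsilon$ with conditional probability at least $1/2$. Its exponent is therefore 0.

## 4. Least favorable pairs of residual densities

Rapidly oscillating perturbations are a familiar source of negative results in semiparametric models; see Ritov and Bickel (1990). Here we put two ripples on $g$. They have the same spectrum, and so carry asymptotically the same information, but their signs are opposite at some frequencies.

Fix $g$ and put $J=I(g)/4$. For finite measures $\mu_+$ and $\mu_-$ on $(0,\infty)$, define

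$$\begin{aligned}\rho(t)&=Jt^2+\int(1-\cos\omega t)\,d\mu_+(\omega)+\int(1-\cos\omega t)\,d\mu_-(\omega),\\ \tilde\rho(t)&=Jt^2+\int(1-\cos\omega t)\,d\mu_+(\omega)+\int(1+\cos\omega t)\,d\mu_-(\omega).\end{aligned}$$

Let $\mathcal U=\{bV+\Delta(X):b\ge2,\ E\Delta^2(X)<\infty\}$. The next lemma is proved in the Appendix.

**LEMMA 4.1.** *Suppose that, for some $\mu_\pm$, some real $a$ and some $c>0$,*

$$E\tilde\rho(2V+a)<c\inf_{U\in\mathcal U}E\rho(U).\tag{9}$$

*Then there is a constant $C$ such that, for every sufficiently small $\varepsilon$, there are two points $\theta_i=(\beta_i,\eta_i,f,g_i)$ obeying Conditions A1–A3 with the following properties:*

(i) $|g_i-g|\le C\varepsilon g$ *and* $I(g_i)\le C$ *for* $i=1,2$;

(ii) *every $T$ satisfies $R(T,\theta_i)<cR^*(f,g_i)$ for at least one $i$.*

*In particular, $\kappa(f)\le c$.*

**THEOREM 4.** *Let $N$ be even, and let $W$ be independent of $X$ and uniform on $\{w_1,\dots,w_N\}$. For all $w_1\ne w_2$ if $N=2$, and for Lebesgue almost all $w=(w_1,\dots,w_N)\in[-1,1]^N$ if $N\ge4$,*

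$$\kappa(f)=\tfrac12.$$

*Moreover, for these designs the conclusions of Lemma 4.1 hold for every $c>1/2$ and every $g$ obeying A3.*

**REMARK 5.** For a 0–1 treatment the idea can be seen from the densities proportional to $g(y)\{1\pm C\varepsilon\cos(\pi y/\varepsilon)\}^2$, with $C$ large. If the sign is known, an alternative is hard to detect only if it moves each treatment group by nearly a multiple of the period $2\varepsilon$. The cheapest way to change the slope by $2\varepsilon$ is then to move the groups by $0$ and $2\varepsilon$, with mean square $2\varepsilon^2$. If the sign is unknown, one can reverse it and move the groups by $-\varepsilon$ and $\varepsilon$, with mean square $\varepsilon^2$.

For general $N$, the even and odd multiples of $\varepsilon$ are replaced by the even and odd points of a lattice. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, let $\mathbf 1=\sum e_j$ and put

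$$v_j=\{N/(N-1)\}^{1/2}(e_j-N^{-1}\mathbf 1).$$

These are unit vectors with sum 0. Let $\mathcal L$ be the lattice of points $z=\sum n_jv_j$ with integer $n_j$. The $n_j$ are determined by $z$ up to a common additive integer. Since $N$ is even, the parity $\sigma(z)$ of $\sum n_j$ is well defined. Also,

$$|z|^2=(N-1)^{-1}\sum_{i<j}(n_i-n_j)^2\ge1\quad\text{for }z\ne0.\tag{10}$$

Let $t_j=2(w_j-N^{-1}\sum_i w_i)$ be the values of $2V$, and put $t(z)=\sum n_jt_j$. This is a fixed positive multiple of $\langle z,w\rangle$.

**LEMMA 4.2.** *The following holds for all $w_1\neq w_2$ if $N=2$, and for almost all $w$ if $N\ge4$. The map $t$ is one-to-one on $\mathcal L$. If $z_1,\dots,z_N$ are even points of $\mathcal L$ and $t(z_j)=\lambda t_j+a$ for all $j$, where $\lambda\ge1$ and $a$ is real, then*

$$N^{-1}\sum_j|z_j|^2\ge2.$$

**PROOF.** If $N=2$, then $\mathcal L$ consists of the integer multiples of $v_1$, and $z_1,z_2$ are distinct even multiples. Both claims follow.

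For $N\ge4$, discard the null set of $w$ at which some nonzero polynomial with rational coefficients vanishes. Then $t$ is one-to-one. The hypothesis gives

$$\langle z_2-z_1,w\rangle\langle v_j-v_1,w\rangle=\langle z_j-z_1,w\rangle\langle v_2-v_1,w\rangle.$$

These equations have rational coefficients, so they are identities in $w$. The vectors $v_2-v_1$ and $v_3-v_1$ are not proportional. Unique factorization therefore shows that $z_2-z_1$ is a multiple of $v_2-v_1$, and then that $z_j-z_1=\lambda(v_j-v_1)$ for all $j$.

Write $z_2-z_1=\sum n_jv_j$ with integer $n_j$. Then $\lambda=n_2-n_3$ is an integer. Consequently $z_j=\lambda v_j+z$ for some $z\in\mathcal L$, and

$$N^{-1}\sum_j|z_j|^2=\lambda^2+|z|^2.$$

This is at least 4 if $\lambda\ge2$. If $\lambda=1$, then $z$ is odd, hence nonzero, and (10) applies. □

**PROOF OF THEOREM 4.** By Theorem 2 and Lemma 4.1, it suffices to verify (9) for each $c>1/2$.

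Fix $\Lambda>1$. Let $B$ be the normalized autocorrelation of a nonnegative, smooth, radial function of compact support on $\mathbb R^N$, scaled so that $1-B(z)\sim\Lambda|z|^2$ as $z\to0$. Then $B$ is positive definite and compactly supported, $0\le B\le1$, and $1-B(z)\ge c_1\min(|z|^2,1)$ for some $c_1>0$.

For large $K$ and small $\delta$, define

$$\Gamma_\pm(u)=\frac K2\sum_{z\in\mathcal L}(\pm1)^{\sigma(z)}B(z/\sqrt K)\Big(1-\frac{|u-t(z)|}{\delta}\Big)_+.$$

The sum is finite, and we take $\delta$ so small that its nonzero terms have disjoint supports. The Fourier transform of $\Gamma_\pm$ is a nonnegative function times

$$\sum_{z\in\mathcal L}B(z/\sqrt K)\,(\pm1)^{\sigma(z)}e^{i\omega t(z)}.$$

This sum is nonnegative, since it is the transform of a positive definite function on $\mathcal L$ evaluated at a character. Hence $\Gamma_\pm(u)=\int\cos(\omega u)\,d\mu_\pm(\omega)$ for measures $\mu_\pm$ of mass $K/2$ on $(0,\infty)$. With these measures,

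$$\rho(u)=Ju^2+K-(\Gamma_++\Gamma_-)(u),\qquad\tilde\rho(u)=Ju^2+K-(\Gamma_+-\Gamma_-)(u).$$

Only even points contribute to $\Gamma_++\Gamma_-$, and only odd points to $\Gamma_+-\Gamma_-$. Each $v_j$ is odd and $t(v_j)=t_j$. Thus, for large $K$,

$$E\tilde\rho(2V)=4JEV^2+K\{1-B(v_1/\sqrt K)\}\le4JEV^2+\Lambda+1.\tag{11}$$

We next bound the infimum in (9). Since $V$ is independent of $X$, it is enough to consider $U=2\lambda V+a$ with $\lambda\ge1$ and constant $a$. Suppose that $E\rho(U)<2\Lambda$, so that $\rho(\lambda t_j+a)<2N\Lambda$ for every $j$. If $K>2N\Lambda$, then $\lambda t_j+a$ lies within $\delta$ of $t(z_j)$ for an even point $z_j$, and

$$\rho(\lambda t_j+a)\ge K\{1-B(z_j/\sqrt K)\}\ge c_1\min(|z_j|^2,K).$$

For large $K$, this confines $(z_1,\dots,z_N)$ to a finite set which depends on neither $K$ nor $\delta$. The set of vectors $(\lambda t_j+a)_{j\le N}$ with $\lambda\ge1$ is closed. Hence, for sufficiently small $\delta$, the vector $(t(z_j))_{j\le N}$ must itself belong to it. Lemma 4.2 now gives, for large $K$,

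$$E\rho(U)\ge N^{-1}\sum_jK\{1-B(z_j/\sqrt K)\}\ge\Lambda N^{-1}\sum_j|z_j|^2-1\ge2\Lambda-1.$$

So the infimum in (9) is at least $2\Lambda-1$. Together with (11), this gives (9) when $\Lambda$ is large. □

## 5. Designs which permit adaptation without loss

Lemma 4.1 also yields a converse to Theorem 3.

**THEOREM 5.** *Assume Conditions A1–A3.*

(a) *If $E\cos\omega V<0$ for some $\omega$, then $\kappa(f)<1$. This is the case whenever $W$ is 0–1-valued and $E(W|X)$ is bounded away from 0 and 1.*

(b) *If $V$ is independent of $X$, then $\kappa(f)=1$ if and only if $Ee^{i\omega V}$ is real and nonnegative for all real $\omega$.*

**PROOF.** Fix any $g$. Let $\mu_+$ put mass $\alpha\ge0$ at a point $\omega_0$, where $\alpha\omega_0^2\le J$, and write

$$\rho_0(t)=Jt^2+\alpha(1-\cos\omega_0t).$$

Then $\rho_0''\ge J$. The set $\mathcal U$ is closed and convex in $L^2$, so $E\rho_0(U)$ has a unique minimizer $U_*$ on it, and

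$$E\rho_0(U)\ge E\rho_0(U_*)+\tfrac12J\|U-U_*\|_2^2,\qquad U\in\mathcal U.$$

Suppose that $U_*=2V+a$ for a constant $a$, and that $E\cos\omega U_*=-m<0$ for some $\omega>0$. Let $\mu_-$ put mass $\delta$ at $\omega$. With $d=\|U-U_*\|_2$,

$$E\rho(U)\ge E\rho_0(U_*)+\tfrac12Jd^2+\delta(1+m-\omega d)\ge E\rho_0(U_*)+\delta(1+m)-\frac{\delta^2\omega^2}{2J}.$$

On the other hand, $E\tilde\rho(U_*)=E\rho_0(U_*)+\delta(1-m)$. For small $\delta$, (9) therefore holds with some $c<1$, and $\kappa(f)<1$. It remains to produce such a $U_*$ in each case.

(a) Take $\alpha=0$. Since $E\{bV+\Delta(X)\}^2=b^2EV^2+E\Delta^2(X)$, we have $U_*=2V$, and the first claim follows.

For the second claim, $|V|\ge v_0$ for some $v_0>0$, so $E(1-|V|/v_0)_+=0$. This expectation is the integral of $E\cos\omega V$ against a Fejér density. Since $E\cos\omega V$ is positive near $\omega=0$, it must be negative somewhere.

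(b) Sufficiency is Theorem 3. If $\chi(\omega)=Ee^{i\omega V}$ is real, necessity follows from (a). Otherwise, choose $\omega_0>0$ with $E\sin(2\omega_0V)\ne0$.

By independence, $U_*$ has the form $bV+a$ with constant $a$. For small $\alpha$, the derivative of $E\rho_0(bV+a)$ in $b$ is positive throughout $b\ge2$. Thus $U_*=2V+a_\alpha$, where $a_\alpha$ is the unique root of

$$2Ja+\alpha\omega_0E\sin\{\omega_0(2V+a)\}=0.$$

This root is continuous in $\alpha$ and vanishes only at $\alpha=0$. Its values therefore fill an interval of some length $l>0$.

Since $V$ is bounded, $\chi$ is analytic, and there is an $\omega>2\pi/l$ with $\chi(2\omega)\ne0$. Then $E\cos\omega U_*=\operatorname{Re}\{e^{i\omega a_\alpha}\chi(2\omega)\}$ is negative for a suitable $\alpha$. □

**REMARK 6.** The constant $\kappa(f)$ is highly sensitive to the design. If $W$ is drawn independently of $X$ and uniformly from the list $(-1,0,0,1)$, then $\kappa(f)=1$ by Theorem 3. After almost any perturbation of the four entries, however small, $\kappa(f)=1/2$ by Theorem 4.

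**REMARK 7.** By Lemma 2.1, the relative loss in Theorem 2 disappears as $\varepsilon\to0$ for each fixed $f$ and $g$. This is the counterpart of ordinary adaptivity. For the designs in Theorem 4, no estimator can make it disappear uniformly, even over densities of bounded Fisher information whose ratios to a fixed density are $1+O(\varepsilon)$.

**REMARK 8.** We have not determined $\kappa(f)$ for all designs, for example for an unbalanced 0–1 treatment. When $V$ depends on $X$, a gap remains between the sufficient condition (8) and the necessary condition in Theorem 5(a). The estimators of Section 3 establish what is attainable; their computation and their behavior in moderate samples are not addressed.

## APPENDIX

**PROOF OF LEMMA 4.1.** We begin with two reductions. First, approximate $\mu_+$ and $\mu_-$ weakly by measures with finite, disjoint supports. The resulting changes in $\rho$ and $\tilde\rho$ are uniformly bounded and tend to 0 on compact sets. Since $\rho(t)\ge Jt^2$, only an $L^2$-bounded set of $U$'s matters in (9). Both sides of (9) therefore converge, and we may assume that the supports are finite and disjoint. Second, approximating $a-2E(W|X)$ in $L^2$, we find a Lipschitz function $\Delta_0$ such that $U_0=2W+\Delta_0(X)$ satisfies

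$$E\tilde\rho(U_0)<c\,d_*,\qquad d_*:=\inf_{U\in\mathcal U}E\rho(U).\tag{12}$$

*The densities.* Put $s=\sqrt g$ and

$$u_\pm(y)=\sum_\omega\mu_\pm(\{\omega\})^{1/2}\cos\omega y,\qquad u_1=u_++u_-,\qquad u_2=u_+-u_-.$$

Define $g_i=s_i^2$, where

$$s_i(y)=c_i\,s(y)\{1+\varepsilon u_i(y/\varepsilon)\}$$

and $c_i$ is the normalizing constant. The Riemann–Lebesgue lemma gives $c_i=1+o(\varepsilon)$. For small $\varepsilon$, the factor in braces is positive and even, and its derivative is bounded uniformly in $\varepsilon$. Hence $g_i$ satisfies A3 and property (i).

Uniformly for bounded $t$, we have in $L^2(\mathbb R)$

$$\varepsilon^{-1}\{s_i(y)-s_j(y-\varepsilon t)\}=ts'(y)+s(y)\{u_i(y/\varepsilon)-u_j(y/\varepsilon-t)\}+o(1).\tag{13}$$

Square and integrate. Since $ss'$ and $s^2$ are integrable, all terms of nonzero frequency vanish in the limit. Thus, uniformly for bounded $t$,

$$\rho_{\varepsilon,i}(t):=\varepsilon^{-2}\|s_i-\tau_{\varepsilon t}s_i\|^2\to\rho(t),\qquad\varepsilon^{-2}\|s_1-\tau_{\varepsilon t}s_2\|^2\to\tilde\rho(t).\tag{14}$$

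Moreover, (2) and $\|s_i-s\|=O(\varepsilon)$ give

$$\rho_{\varepsilon,i}(t)^{1/2}\ge(2c_g)^{1/2}\min(|t|,1/\varepsilon)-O(1),\tag{15}$$

uniformly in $t$.

*The exponents for known densities.* Since $-\log x\ge1-x$ and $\rho_{\varepsilon,i}$ is even,

$$R^*(f,g_i)\ge\tfrac12\varepsilon^2\inf_{b\ge2,\ \Delta}E\rho_{\varepsilon,i}\big(bV+\Delta(X)\big).$$

Take any sequences $\varepsilon_m\to0$, $b_m\ge2$ and $\Delta_m$. After passing to a subsequence, suppose that $b_m\to b\in[2,\infty]$. Put

$$F_m(x)=E\big[\rho_{\varepsilon_m,i}(b_mV+\Delta_m(x))\,\big|\,X=x\big].$$

If $b<\infty$, consider subsequences along which $\Delta_m(x)$ converges in the extended line. Then (14) and (15) show that

$$\liminf_mF_m(x)\ge\inf_{a'}E[\rho(bV+a')|X=x].$$

The expectation of the right side is at least $d_*$, because near-minimizers $a'(x)$ can be chosen bounded and measurable.

If $b=\infty$, consider subsequences along which $\Delta_m(x)/b_m$ converges in the extended line. Along these, $|b_mv+\Delta_m(x)|\to\infty$ for all $v$ with at most one exception. By (15), $F_m(x)\to\infty$ whenever $V$ is nondegenerate given $X=x$. Such $x$ have positive probability by A2.

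In both cases Fatou's lemma gives $\liminf EF_m(X)\ge d_*$. Therefore

$$R^*(f,g_i)\ge\tfrac12\varepsilon^2\{d_*-o(1)\},\qquad i=1,2.\tag{16}$$

*The two parameter points.* Let

$$\theta_1=(0,0,f,g_1),\qquad\theta_2=\big((2+\varepsilon)\varepsilon,\ \varepsilon\Delta_0,\ f,\ g_2\big).$$

Their slopes differ by more than $2\varepsilon$. With respect to the product of $f$ and Lebesgue measure, their densities are $p_1=g_1(y)$ and $p_2=g_2(y-\varepsilon U_\varepsilon)$, where $U_\varepsilon=U_0+\varepsilon W$ is bounded. By (14),

$$\int(\sqrt{p_1}-\sqrt{p_2})^2=\varepsilon^2\{E\tilde\rho(U_0)+o(1)\}.\tag{17}$$

To pass from (17) to the Chernoff information, put, for $x_1,x_2\ge0$,

$$H_\lambda(x_1,x_2)=\lambda x_1^2+(1-\lambda)x_2^2-x_1^{2\lambda}x_2^{2-2\lambda}.$$

This is nonnegative and concave in $\lambda\in(0,1)$, so $H_\lambda\le2H_{1/2}=(x_1-x_2)^2$. By Taylor's theorem, there is an absolute constant $C_0$ such that

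$$H_\lambda\le(\tfrac12+C_0\zeta)(x_1-x_2)^2\quad\text{if }|x_1-x_2|\le\zeta x_1,\quad 0<\zeta\le\tfrac12.$$

Fix $\zeta$, and let $D_\varepsilon=\{|\sqrt{p_1}-\sqrt{p_2}|>\zeta\sqrt{p_1}\}$. Since $p_1\ge g/2$ for small $\varepsilon$, (17) implies that $\int_{D_\varepsilon}s^2\to0$. As $s'=0$ almost everywhere on $\{s=0\}$, absolute continuity gives $\int_{D_\varepsilon}(s')^2\to0$ as well. Hence, by (13),

$$\int_{D_\varepsilon}(\sqrt{p_1}-\sqrt{p_2})^2=o(\varepsilon^2).$$

Now $1-\int p_1^\lambda p_2^{1-\lambda}=\int H_\lambda(\sqrt{p_1},\sqrt{p_2})$. Apply the first bound for $H_\lambda$ on $D_\varepsilon$ and the second on its complement. Since $\zeta$ is arbitrary, we obtain

$$C(p_1,p_2)\le\tfrac12\varepsilon^2\{E\tilde\rho(U_0)+o(1)\}.$$

By (12) and (16), $C(p_1,p_2)<c\min_iR^*(f,g_i)$ for small $\varepsilon$. Property (ii) follows from (5). Since $\kappa(f)$ does not depend on $\varepsilon$, we conclude that $\kappa(f)\le c$. □
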